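# Compiling Existential-Positive Sentences to Bounded-Variable Positive Logic: A Short Proof of the Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the existential-positive sentences that have an existential-positive equivalent with $k$ variables. Berkholz and Chen determined, for every $k$ and every relational signature, whether such an equivalent of polynomial size always exists. When it does not, some sentences of size $s$ need size $\Omega(2^{s^\varepsilon})$, even if the target may be any negation-free sentence with a fixed number of variables. Their proof imports the Alon–Boppana lower bound for monotone circuits.

We give a short, self-contained proof of the whole classification. A binary search turns a small sentence into a partition of an explicit matrix into few rectangles. The matrix has full row rank, while a cancellation makes its rank small on each rectangle. For each fixed number of target variables, the lower bound improves to $2^{\Omega(s)}$ for infinite signatures with at least two non-propositional symbols, and to $2^{\Omega(s^{2/3}/\log s)}$ in the other hard cases.

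## 1 Introduction

**Overview.** This paper concerns the price, in formula size, of saving variables in an existential-positive query. Such a query is built from atoms by $\wedge$, $\vee$ and $\exists$. Berkholz and Chen [2] showed that rewriting these queries with $k$ variables, when this is possible at all, has exponential worst-case cost if the signature $\sigma$ satisfies one of two conditions:

- **(A)** $\sigma$ is infinite and has at least two symbols of positive arity;
- **(B)** $k\ge2$ and $\sigma$ has a symbol of arity at least two.

In every other case the cost is polynomial. We prove this classification from first principles.

**Measures and their motivations.** A sentence with $k$ variables can be evaluated bottom-up using one table of arity at most $k$ per subformula. The number of variables thus controls the size of the tables, and the size of the sentence controls how many there are. The classification says when the first quantity can be lowered without a large increase in the second.

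### 1.1 Our contribution

The lower bounds of [2] have four ingredients: a translation of sentences into monotone circuits, an encoding of the clique problem, the Alon–Boppana theorem [1], and, for case (B), an analysis of homomorphisms between oriented trees. Most of the difficulty lies in the imported theorem, which is proved by the method of approximations. We replace all four ingredients by the following argument.

1. Two players hold a model and a non-model of an existential-positive sentence. By binary search in a small equivalent sentence, they find a fact that holds in the first structure and fails in the second (Lemma 5.1).
2. For a suitable sentence, this fact reveals a violated parity constraint on a graph. One rank computation shows that finding such a constraint takes many messages (Lemma 5.3).
3. That sentence can be written over each hard signature. For case (B), a directed path with forward chords suffices.

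The graph comes from a short first-moment calculation. No circuit lower bound, lifting theorem or result of [2] is used.

The bounds also improve. For sentences of size $s$ and a fixed number of target variables, we obtain $2^{\Omega(s)}$ in case (A), where [2] has $\Omega(2^{s^{1/14}})$. In case (B) we obtain $2^{\Omega(s^{2/3}/\log s)}$, where [2] has an unspecified exponent. The first bound is optimal up to the constant in the exponent, by the general upper bound $2^s\,\mathrm{poly}(s)$ of [2, Theorem 3.1]. That upper bound and the conditional results of [2] on arbitrary target formats are separate from the classification, and we do not reprove them.

### 1.2 Related work

The closest work is [2]. Our upper bounds condense its arguments, and we keep its idea of using two unary predicates to let existential quantifiers guess bits. Proposition 2.1 is a form of an observation of Chen [3].

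Our combinatorial lower bound uses Razborov's rank method [13] with a pattern matrix in the sense of Sherstov [15]. This combination is due to Robere, Pitassi, Rossman and Cook [14]. Pitassi and Robere [10, 11] developed it into general lifting theorems and obtained $2^{\Omega(n)}$ lower bounds for monotone formulas. Lemma 5.3 is an instance of their method for Tseitin's parity constraints, and we do not claim that bound as new. We write the required matrix in closed form, so that none of the general theory is needed. Its restriction to small vertex sets follows the idea behind degree lower bounds for these constraints [5]. The passage from constraints to a monotone property is that of Raz and McKenzie [12] and Göös and Pitassi [4].

One could instead make [2] self-contained with a streamlined version of the method of approximations [6, Chapter 9]. That route still requires constructing approximators gate by gate and estimating two kinds of error.

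Lemma 5.1 adapts the Karchmer–Wigderson game [7] and Spira's balancing argument [16] to first-order sentences. It instantiates universal quantifiers with isolated elements. Similar canonical choices occur in the study of positive equality-free logic [8].

Vinall-Smeeth [18] and Uezato and Nakamura [17] prove exponential gaps between consecutive bounded-variable fragments, with negation allowed. Their hard formulas themselves have boundedly many variables, whereas here one family must be hard for every fixed number of target variables.

## 2 Preliminaries

### 2.1 Logic and structures

A *signature* is a possibly infinite set of relation symbols. Symbols of arity $0$ are *propositional*. A *fact* over a set $B$ is an expression $R(b_1,\dots,b_r)$, where $R$ has arity $r$ and all $b_i\in B$. We view a *structure* $\mathbf B$ as a non-empty universe $B$ together with a set of facts over $B$.

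*Atoms* are equalities $u=w$ and predicate applications $R(u_1,\dots,u_r)$. *Existential-positive* formulas are built from atoms by binary $\wedge$, binary $\vee$ and $\exists$. *Positive* formulas may also use $\forall$. The *size* $\|\varphi\|$ is the number of nodes in the syntax tree of $\varphi$.

Given a formula $\gamma(u)$, we write $\gamma(w)$ for the result of exchanging the names $u$ and $w$ throughout. Logarithms have base $2$.

### 2.2 Fragments and compilation between logics

We follow the notation of [2]. The existential-positive $\sigma$-sentences with at most $k$ variables form $\mathrm{EP}^k_\sigma$, and the positive ones form $\mathrm{PFO}^k_\sigma$. The class ${\approx}\mathrm{EP}^k_\sigma$ consists of the existential-positive $\sigma$-sentences equivalent to a member of $\mathrm{EP}^k_\sigma$.

A *compilation* $c$ sends each sentence of one class to an equivalent sentence of another. Its *size* is the function $s\mapsto\max\{\|c(\varphi)\| : \|\varphi\|=s\}$.

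Call an existential-positive formula a *$k$-block* if it has at most $k$ variables, of which at most one is free.

**Proposition 2.1.** *Let $\varphi$ be a sentence built by $\wedge,\vee,\exists$ from equalities and $k$-blocks. Then $\varphi$ is equivalent to a disjunction of conjunctions of sentences, each of which is one of these blocks or has the form $\exists u\,(\gamma_1(u)\wedge\dots\wedge\gamma_j(u))$ with the $\gamma_i$ among these blocks. In particular, $\varphi\in{\approx}\mathrm{EP}^k_\sigma$.*

For $j=0$ we read the last form as $\exists u\,(u=u)$.

*Proof.* Treat the blocks as propositional or unary atoms. Pass to prenex form, put the quantifier-free part in disjunctive normal form, and distribute the quantifiers over the disjunction. In each disjunct, remove every equality by identifying its two variables. No remaining atom involves two variables, so each quantifier can be attached to just the atoms that mention its variable. Finally, rename so that all blocks use the same $k$ names. ∎

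## 3 Upper bounds

**Lemma 3.1.** *Let $k\ge1$. If neither (A) nor (B) holds, there is a compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{EP}^1_\sigma$ of size $O(s)$.*

*Proof.* Since (B) fails, either $k=1$ or all arities are at most one. So each $\varphi\in{\approx}\mathrm{EP}^k_\sigma$ is equivalent to an existential-positive sentence whose predicate applications are $1$-blocks. By Proposition 2.1, $\varphi$ is equivalent to a positive Boolean combination of propositional atoms and sentences
$$\theta_\tau=\exists u\bigwedge_{R\in\tau}R(u,\dots,u),$$
where $\tau$ is a finite set of non-propositional symbols. Since (A) fails, there are two cases.

If $\sigma$ is finite, there are finitely many such combinations up to equivalence. Fixing a representative of each gives a compilation of bounded size.

Otherwise $\sigma$ has at most one non-propositional symbol. Then every structure $\mathbf A$ agrees with some one-element structure $\mathbf A'$ on all propositional atoms and all $\theta_\tau$, and hence on all of ${\approx}\mathrm{EP}^k_\sigma$. Let $c(\varphi)\in\mathrm{EP}^1_\sigma$ result from replacing every variable of $\varphi$ by $u$. This preserves size, and it preserves truth in one-element structures. Therefore
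$$\mathbf A\models\varphi\iff\mathbf A'\models\varphi\iff\mathbf A'\models c(\varphi)\iff\mathbf A\models c(\varphi).\qquad∎$$

## 4 Classification theorem

The proof below refers ahead to the two lower bounds of Section 5.

**Theorem 4.1.** *Let $\sigma$ be a signature and fix $\ell\ge k\ge1$.*

- *If neither (A) nor (B) holds, there is a compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{EP}^k_\sigma$ of size $O(s)$.*
- *If (A) holds, every compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{PFO}^\ell_\sigma$ has size $2^{\Omega(s)}$.*
- *If (B) holds, every compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{PFO}^\ell_\sigma$ has size $2^{\Omega(s^{2/3}/\log s)}$.*

*The constants in the lower bounds depend only on $\ell$.*

*Proof.* The classes $\mathrm{EP}^k_\sigma$ and ${\approx}\mathrm{EP}^k_\sigma$ grow with $k$. So the three items follow from Lemma 3.1, Theorem 5.5 and Theorem 5.6, respectively. ∎

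This contains both classification theorems of Berkholz and Chen [2, Theorems 4.1 and 4.2]. For $k=1$, the first item applies exactly when $\sigma$ is finite or has at most one non-propositional symbol. For $k\ge2$, it applies exactly when, in addition, all arities are at most one. In every other case the size is $\Omega(2^{s^\varepsilon})$ for each $\varepsilon<2/3$.

## 5 Lower bounds

A *rectangle* in $X\times Y$ is a set $X'\times Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$. We first show that a small sentence yields a partition into few rectangles. We then give a problem that needs many rectangles, and express it over the hard signatures.

**Lemma 5.1 (from sentences to rectangles).** *Let $\mathbf A_x$ $(x\in X)$ and $\mathbf B_y$ $(y\in Y)$ be $\sigma$-structures on a common finite universe $B$ with $|B|\ge2$. Let $\psi\in\mathrm{PFO}^\ell_\sigma$ be equivalent to an existential-positive sentence, true in every $\mathbf A_x$, and false in every $\mathbf B_y$. Then $X\times Y$ has a partition into at most*
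$$(2\|\psi\|)^{4\ell\log(|B|+\ell)}$$
*rectangles, each with a fact that holds in $\mathbf A_x$ and fails in $\mathbf B_y$ for all its pairs $(x,y)$.*

*Proof.* Alice knows $x$ and Bob knows $y$. We describe how they find such a fact.

*Alice's labels.* Alice adds a set $C$ of $\ell$ new elements to $\mathbf A_x$, with no new facts. This preserves existential-positive sentences, so $\psi$ remains true. Working downwards, she labels some nodes of the syntax tree of $\psi$ with assignments of the $\ell$ variables into $B\cup C$. Each labelled subformula will be true under its label in her enlarged structure.

The root gets a fixed assignment, independent of $x$. At a node with label $a$ she proceeds as follows.

- At $\wedge$, both children get $a$.
- At $\vee$, one child that is true under $a$ gets $a$.
- At $\exists u$, the child gets $a[u\mapsto b]$ for a witness $b\in B\cup C$.
- At $\forall u$, the child gets $a[u\mapsto c]$, where $c\in C$ is not the value under $a$ of any of the other $\ell-1$ variables.

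*Bad nodes.* Call a node *bad* if it has a label $a$ and its subformula is false in $\mathbf B_y$ under $h\circ a$, for some map $h\colon B\cup C\to B$ that is the identity on $B$. Bob can test this once he is told $a$. The root is bad.

Every bad inner node has a bad child. At $\wedge$, $\vee$ and $\exists$, the same $h$ works. At $\forall u\,\chi$, choose $b\in B$ such that $\chi$ is false under $(h\circ a)[u\mapsto b]$, and redefine $h(c)=b$. By the choice of $c$, this affects no other variable.

A bad leaf is not an equality, since $a(u)=a(w)$ implies $h(a(u))=h(a(w))$. So it is a predicate application, which its label turns into a fact of $\mathbf A_x$. The entries of this fact lie in $B$ and are fixed by $h$, so the fact fails in $\mathbf B_y$. It therefore suffices to find a bad leaf and its label.

*Binary search.* The players maintain a connected part $T$ of the syntax tree, initially the whole tree, with two properties:

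- the top node of $T$ is bad, and its label is determined by the messages so far;
- every bad child of a node of $T$ lies in $T$.

Suppose $T$ has $m\ge1$ edges. By a fixed rule, choose a lowest node $t$ that has at least $m/3$ descendants in $T$, counting itself. This is not the top node, because one child of the top has at least $m/2$ descendants. Delete the edge above $t$. The upper part has at most $2m/3$ edges. So does the lower part, since $t$ has at most two children, each with fewer than $m/3$ descendants.

Alice sends the label of $t$, or says that it has none, and Bob answers whether $t$ is bad. They keep the lower part if it is, and the upper part otherwise. Both properties persist. Two rounds at least halve the number of edges, so after at most $2\log(2\|\psi\|)$ rounds $T$ is a single node. This node is bad and has no bad child, so it is a leaf.

*Counting.* A round has at most $2(|B|+\ell)^\ell+1\le(|B|+\ell)^{2\ell}$ outcomes. Hence the number of complete transcripts is at most
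$$(|B|+\ell)^{4\ell\log(2\|\psi\|)}=(2\|\psi\|)^{4\ell\log(|B|+\ell)}.$$
Each message depends only on its sender's input and the earlier messages, so the pairs producing a given transcript form a rectangle. The transcript determines the leaf and its label, and thus the fact. ∎

Graphs below may have parallel edges but no loops. For a vertex set $U$, let $\delta(U)$ be the set of edges with exactly one end in $U$, and write $\delta(v)$ for $\delta(\{v\})$. The next lemma is the usual random construction of an expander, in the style of Pinsker [9].

**Lemma 5.2.** *For each $n\ge1$ there is a connected graph $(V,E)$ with $4n+1$ vertices and maximum degree at most $74$ such that*
$$\sum_{U\subseteq V,\ |U|=2n}2^{-|\delta(U)|}\le2^{-n}.$$

*Proof.* Start with a path through all vertices. Take $36$ independent uniformly random permutations of $V$. For each permutation $p$ and each $v$ with $p(v)\ne v$, add an edge between $v$ and $p(v)$. All degrees are at most $2+72$.

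Fix a set $U$ of size $2n$ and $n$ of its vertices. Reveal the $36n$ images of these vertices one at a time. At each step at most $4n+1$ images are available, and at least $n+2$ of them lie outside $U$. So each step adds an edge to $\delta(U)$ with conditional probability at least $1/4$. It follows that
$$\mathbb E\,2^{-|\delta(U)|}\le(7/8)^{36n}\le2^{-6n}.$$
There are at most $2^{5n}$ sets $U$, so the expected value of the sum is at most $2^{-n}$. ∎

Fix such a graph for each $n$, and put
$$X=\{0,1\}^E,\qquad Y=\{-1,1\}^{E\times\{0,1\}}.$$
Thus $y\in Y$ offers two signs for each edge $e$, and $x\in X$ selects the sign $y_{e,x_e}$. Call a vertex $v$ *even* for $(x,y)$ if
$$\prod_{e\in\delta(v)}y_{e,x_e}=1.$$
Every pair has an even vertex. Indeed, multiplying these products over all $v$ uses each selected sign twice and gives $1$. As $|V|$ is odd, the products cannot all be $-1$.

**Lemma 5.3 (many rectangles are needed).** *Suppose $X\times Y$ is partitioned into rectangles, each with a vertex that is even for all its pairs. Then there are at least $2^n$ rectangles.*

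*Proof.* Define the real $X\times Y$ matrix
$$M(x,y)=\sum_{U\subseteq V,\ |U|\le2n}(-1)^{|U|}\prod_{e\in E\setminus\delta(U)}y_{e,x_e}.$$

*The rank of $M$ is $2^{|E|}$.* Row $x$ is a multilinear polynomial in $y$. Since the graph is connected, $\delta(U)\neq\emptyset$ for every non-empty $U$ in the sum. So the row has exactly one monomial of degree $|E|$, namely $\prod_{e\in E}y_{e,x_e}$, and this monomial occurs in no other row. Distinct multilinear monomials are linearly independent as functions on $Y$. Hence the rows are linearly independent.

*On each rectangle, the rank is at most $2^{|E|-n}$.* Let $v$ be even throughout the rectangle. For $v\notin U$, the set $\delta(U\cup\{v\})$ is the symmetric difference of $\delta(U)$ and $\delta(v)$. The products belonging to $U$ and $U\cup\{v\}$ thus differ by the factor $\prod_{e\in\delta(v)}y_{e,x_e}=1$. Their coefficients are opposite, so the two terms cancel whenever $|U|<2n$. Only terms with $|U|=2n$ survive.

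The term of $U$ does not depend on the bits $x_e$ with $e\in\delta(U)$. As a matrix, it therefore has at most $2^{|E|-|\delta(U)|}$ distinct rows. By subadditivity of rank and Lemma 5.2, the rank of $M$ on the rectangle is at most
$$\sum_{|U|=2n}2^{|E|-|\delta(U)|}\le2^{|E|-n}.$$

Finally, $M$ is the sum of its restrictions to the rectangles, each padded with zeros. By subadditivity again, there are at least $2^n$ of them. ∎

To turn this into a sentence, we need two definable elements and a supply of facts that can be tested individually. Let
$$Q_n=\{(v,\alpha) : v\in V,\ \alpha\in\{0,1\}^{\delta(v)}\}.$$
Since degrees are bounded, $|E|$ and $|Q_n|$ are $O(n)$.

A *$k$-variable encoding* of $Q_n$ over $\sigma$ consists of:

- a finite $\sigma$-structure $\mathbf D$ with $0,1\in D$;
- distinct facts $f_q$ $(q\in Q_n)$ over $D$, none of which is in $\mathbf D$;
- existential-positive formulas $\beta_0(u),\beta_1(u)$ and existential-positive sentences $\pi_q$ $(q\in Q_n)$, each with at most $k$ variables.

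For $I\subseteq Q_n$, let $\mathbf D_I$ be $\mathbf D$ with the facts $f_q$ $(q\in I)$ added. We require that, in every $\mathbf D_I$, the formula $\beta_i$ holds of the element $i$ and no other, and $\pi_q$ holds if and only if $q\in I$.

**Lemma 5.4 (the hard sentence).** *Suppose $Q_n$ has a $k$-variable encoding over $\sigma$ whose formulas have size at most $r$. Then there is $\varphi_n\in{\approx}\mathrm{EP}^k_\sigma$ of size $O(nr)$ such that, for all $\ell\ge1$, every equivalent $\psi\in\mathrm{PFO}^\ell_\sigma$ satisfies*
$$\log(2\|\psi\|)\ge\frac{n}{4\ell\log(|D|+\ell)}.$$

*Proof.* Take a new variable $u_e$ for each edge, and let
$$\varphi_n=\exists(u_e)_{e\in E}\ \bigwedge_{v\in V}\ \bigvee_{\alpha\in\{0,1\}^{\delta(v)}}\Bigl(\pi_{(v,\alpha)}\wedge\bigwedge_{e\in\delta(v)}\beta_{\alpha_e}(u_e)\Bigr).$$
This sentence has size $O(nr)$, and it lies in ${\approx}\mathrm{EP}^k_\sigma$ by Proposition 2.1. For $x\in X$ and $y\in Y$, define
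$$I(x)=\{(v,x|_{\delta(v)}) : v\in V\},\qquad J(y)=\Bigl\{(v,\alpha)\in Q_n : \prod_{e\in\delta(v)}y_{e,\alpha_e}=-1\Bigr\}.$$

In $\mathbf D_I$, the formulas $\beta_i$ force each $u_e$ to take a value $x_e\in\{0,1\}$. The conjunct for $v$ then says that $(v,x|_{\delta(v)})\in I$. Hence
$$\mathbf D_I\models\varphi_n\iff I(x)\subseteq I\text{ for some }x\in X.$$
The set $I(x)\setminus J(y)$ consists of the pairs $(v,x|_{\delta(v)})$ with $v$ even for $(x,y)$, so it is never empty. Thus $\varphi_n$ is true in every $\mathbf A_x:=\mathbf D_{I(x)}$ and false in every $\mathbf B_y:=\mathbf D_{J(y)}$.

Apply Lemma 5.1 to $\psi$. The fact attached to a rectangle must be some $f_{(v,\alpha)}$ with $(v,\alpha)\in I(x)\setminus J(y)$ throughout the rectangle. So $v$ is even throughout the rectangle. Lemma 5.3 now gives $(2\|\psi\|)^{4\ell\log(|D|+\ell)}\ge2^n$. ∎

Prefixing a vacuous existential quantifier increases size by one and preserves meaning. We may therefore pad $\varphi_n$ to any larger size.

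### 5.1 Infinite signatures with two non-propositional symbols

**Theorem 5.5.** *Let $\sigma$ be infinite with at least two non-propositional symbols, and fix $\ell\ge1$. Every compilation from ${\approx}\mathrm{EP}^1_\sigma$ to $\mathrm{PFO}^\ell_\sigma$ has size $2^{\Omega(s)}$.*

*Proof.* Choose distinct symbols $S_0$, $S_1$ and $R_q$ $(q\in Q_n)$, with $S_0,S_1$ non-propositional. Let $\mathbf D$ have universe $\{0,1\}$ and the two facts $S_0(0,\dots,0)$ and $S_1(1,\dots,1)$. Put
$$\beta_i(u)=S_i(u,\dots,u),\qquad f_q=R_q(0,\dots,0),\qquad\pi_q=\exists u\,R_q(u,\dots,u),$$
where the argument list of $R_q$ is empty if $R_q$ is propositional. This is a $1$-variable encoding with $r=2$ and $|D|=2$.

By Lemma 5.4, $\varphi_n$ has size $O(n)$, and its equivalents in $\mathrm{PFO}^\ell_\sigma$ have size $2^{\Omega(n)}$. For large $s$, choose $n=\Theta(s)$ with $\|\varphi_n\|\le s$ and pad to size $s$. ∎

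### 5.2 Signatures with a symbol of arity at least two

**Theorem 5.6.** *Let $\sigma$ have a symbol $R$ of arity at least two, and fix $\ell\ge2$. Every compilation from ${\approx}\mathrm{EP}^2_\sigma$ to $\mathrm{PFO}^\ell_\sigma$ has size $2^{\Omega(s^{2/3}/\log s)}$.*

*Proof.* Abbreviate $R(u,w,\dots,w)$ by $R(u,w)$, and read it as an arc from $u$ to $w$. Let $\mathbf D$ be the directed path on $\{0,\dots,m\}$, with facts $R(i,i+1)$ for $0\le i<m$. A *chord* is a fact $R(i,j)$ with $i+2\le j\le m$. There are $\binom m2$ chords, so for some $m=O(\sqrt n)$ we can take the $f_q$ to be distinct chords.

Define two-variable formulas by $\mathrm{in}_0(u)=\mathrm{out}_0(u)=(u=u)$ and
$$\mathrm{in}_{i+1}(u)=\exists w\,\bigl(R(w,u)\wedge\mathrm{in}_i(w)\bigr),\qquad\mathrm{out}_{i+1}(u)=\exists w\,\bigl(R(u,w)\wedge\mathrm{out}_i(w)\bigr).$$
The formulas $\mathrm{in}_i$ and $\mathrm{out}_i$ say that a directed walk of length $i$ ends, respectively starts, at $u$.

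Every $\mathbf D_I$ contains the path, and all its arcs lead to larger numbers. So $\mathrm{in}_i$ holds of $j$ exactly when $j\ge i$, and $\mathrm{out}_{m-i}$ holds of $j$ exactly when $j\le i$. For $0\le i\le m$, the formula
$$\beta_i(u)=\mathrm{in}_i(u)\wedge\mathrm{out}_{m-i}(u)$$
therefore defines the element $i$, whichever chords are present. For $f_q=R(i,j)$, put
$$\pi_q=\exists u\,\exists w\,\bigl(\beta_i(u)\wedge R(u,w)\wedge\beta_j(w)\bigr).$$
This is a $2$-variable encoding in which $r$ and $|D|$ are $O(\sqrt n)$.

By Lemma 5.4, $\varphi_n$ has size $O(n^{3/2})$, and its equivalents in $\mathrm{PFO}^\ell_\sigma$ have size $2^{\Omega(n/\log n)}$. For large $s$, choose $n=\Theta(s^{2/3})$ with $\|\varphi_n\|\le s$ and pad to size $s$. ∎

## References

1. N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
2. C. Berkholz and H. Chen. Compiling existential-positive queries to bounded-variable fragments. *PODS*, 2019. arXiv:2611.26869.
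3. H. Chen. On the complexity of existential positive queries. *ACM Transactions on Computational Logic* 15, 2014. arXiv:1206.3902.
4. M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014. arXiv:1311.2355.
5. D. Grigoriev. Tseitin's tautologies and lower bounds for Nullstellensatz proofs. *FOCS*, 1998.
6. S. Jukna. *Boolean Function Complexity: Advances and Frontiers*. Springer, 2012.
7. M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3, 1990.
8. F. Madelaine and B. Martin. A tetrachotomy for positive first-order logic without equality. *LICS*, 2011.
9. M. S. Pinsker. On the complexity of a concentrator. *7th International Teletraffic Congress*, 1973.
10. T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. *STOC*, 2017. ECCC TR16-188.
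11. T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*, 2018. ECCC TR17-165.
12. R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.
13. A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10, 1990.
14. R. Robere, T. Pitassi, B. Rossman and S. A. Cook. Exponential lower bounds for monotone span programs. *FOCS*, 2016. ECCC TR16-064.
15. A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing* 40, 2011.
16. P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *4th Hawaii International Conference on System Sciences*, 1971.
17. Y. Uezato and Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.
18. H. Vinall-Smeeth. From quantifier depth to quantifier number: separating structures with $k$ variables. arXiv:2311.15885, 2023.
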